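\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\Bc}{\overline{\mathbb{B}}}
\newcommand{\td}{\tilde{\delta}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Feasible Inexact Zeroth-Order Composite Optimization]{Feasible Inexact Zeroth-Order Nonsmooth and Nonconvex Stochastic Composite Optimization and a Fixed-Point Barrier}
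\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how accurate function values must be in order to find a $(\mu,\epsilon)$-Goldstein stationary point of a $G$-Lipschitz stochastic composite problem in $\R^n$, when the objective can be evaluated only at feasible points. If the domain satisfies an interior cone condition, we show that arbitrary errors of order $\epsilon^{3/2}\mu/\sqrt{Gn}$ can be tolerated, with the number of calls known for exact, unrestricted oracles. In high dimension this level is sharp up to logarithmic factors. The obstruction is global: slightly larger errors still allow averaged gradients to be estimated near every feasible point, but they make the minimization problem as hard as finding a Brouwer fixed point. For arbitrary convex domains we show that the threshold is $\epsilon\mu/n$, up to logarithmic factors. It is attained, with nearly the same number of calls, by a method that learns its smoothing covariance online.
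\end{abstract}
\maketitle

\section{Introduction}

Let $\xi$ be a random vector on a complete probability space, with values in $\Xi$. We study the problem
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^n}\ \phi(x)\triangleq f(x)+r(x),\qquad f(x)\triangleq\E\{F(x,\xi)\},
\end{equation}
in which $F(\cdot,\xi)$ need only be defined on $\X\triangleq\operatorname{dom}r$. The following is assumed throughout.

\begin{assumption}\label{A}\leavevmode
\begin{itemize}
\item[\textbf{(A1)}] The function $r$ is known, closed, proper and convex, and $\X$ has nonempty interior (otherwise, pass to its affine hull).
\item[\textbf{(A2)}] The function $F$ is measurable and integrable in $\xi$. Moreover, $F(\cdot,\xi)$ is $L(\xi)$-Lipschitz on $\X$, with $\E\{L^2(\xi)\}\le G^2$.
\item[\textbf{(A3)}] Independent copies of $\xi$ are available, and we are given $x_0\in\X$ and $\Delta>0$ with $\phi(x_0)-\inf\phi\le\Delta$.
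\end{itemize}
\end{assumption}

\subsection{Prior work and core contributions}

Pougkakiotis and Kalogerias \cite{PK} solve \eqref{P} from values of $F$ that carry an error of size at most $\td$. On compact domains, their analysis permits an arbitrary bias of order $\epsilon^2\mu/n$, where $\mu$ is the smoothing radius and $\epsilon$ the stationarity tolerance. In their applications, Danskin's theorem supplies Lipschitz continuity \emph{on $\X$}. Their method, however, evaluates $F$ \emph{outside} $\X$, and their stationarity measure depends on those values. This suggests our question: \emph{how much oracle error can be tolerated if both the calls and the guarantee refer to $\X$ alone?}

For exact oracles, the count $\mathcal{O}(n^{3/2}\mu^{-1}\epsilon^{-4})$ of \cite{LZJ} was reduced to $\mathcal{O}(n\mu^{-1}\epsilon^{-3})$ in \cite{KS}, using the online-to-nonconvex conversion of \cite{CMO}. Constraints were treated in \cite{Liu}. The best current results are those of Buzaglo and Kornowski \cite{BK} and of Li, Tsuchiya and Yamanishi \cite{LTY}, who extend the latter count to constrained problems (up to a logarithm) and to composite problems, respectively. A matching lower bound in a related model appears in \cite{Zhang}. The zeroth-order methods of \cite{BK,LTY} use exact values of $F$ and also leave the domain.

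Bounded errors are better understood under convexity. On a body of unit size, errors of order $\epsilon/n$ allow $\epsilon$-minimization \cite{BLNR}, and on rounded bodies the threshold is $\max\{\epsilon^2/\sqrt n,\epsilon/n\}$ up to logarithms \cite{LR}; see also \cite{SV,Cubic}. The smooth unconstrained nonconvex case is studied in \cite{JLGJ}.

Our results are summarized below, with $G$, $\Delta$, the cone aperture and logarithms suppressed. The stationarity measures differ between rows and are compared in Section~\ref{sec:crit}.

\begin{center}\small
\begin{tabular}{lllll}
\toprule
Source & Domain & Calls stay in $\X$ & Admissible $\td$ & Number of calls\\
\midrule
\cite{PK} & compact & no & $\epsilon^2\mu/n$ & $n^{3/2}\mu^{-1}\epsilon^{-4}$\\
\cite{BK,LTY} & arbitrary & no & $0$ & $n\mu^{-1}\epsilon^{-3}$\\
Theorem~\ref{thm:cone} & cone condition & yes & $\epsilon^{3/2}\mu/\sqrt n$ & $n\mu^{-1}\epsilon^{-3}$\\
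Theorem~\ref{thm:gen} & arbitrary & yes & $\epsilon\mu/n$ & $n\mu^{-1}\epsilon^{-3}$\\
\bottomrule
\end{tabular}
\end{center}

Our main contribution is Theorem~\ref{thm:lower}, which shows that the exponent $3/2$ is sharp whenever $\operatorname{polylog}(n)\le G/\epsilon\le\sqrt n$. One might have expected the threshold $\epsilon\mu/\sqrt n$, since at that level the cone condition already allows an element of the Goldstein subdifferential to be estimated at any feasible point. We show that such elements need not come from a common potential, and can be made to follow an arbitrary vector field. Brouwer-type query hardness is familiar for minimax problems \cite{DSZ}; here it arises in minimization over a known convex set. The error level in the last row is also sharp (Proposition~\ref{prop:simplex}).

Several ingredients are borrowed. Section~\ref{sec:cone} combines the inner loop of \cite{BK,LTY} with the contraction towards an interior ball of \cite{FKM}; what is new there is a moving ball whose cost is amortized. Hiding a random direction below the error level goes back to \cite{SV,LR,JLGJ}. Gaussian covariances are adapted through Hessian estimates in convex bandit problems \cite{LG,FHLM}; Section~\ref{sec:gen} does so without convexity.

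\subsection{Related applications}

In two-stage stochastic programming, $F(x,\xi)$ is the value of a second-stage problem. The usual hypothesis of relatively complete recourse \cite{SDR} makes this value finite only on $\X$, and a numerical solver returns it only approximately. Simulators that reject inadmissible parameters behave in the same way. In these settings, our results specify the worst-case accuracy required of the inner computation.

The paper is organized as follows. Sections~\ref{sec:prelim} and~\ref{sec:crit} describe the oracle, the tools and the termination criterion. Sections~\ref{sec:cone} and~\ref{sec:lower} prove the upper and lower bounds under the cone condition. Section~\ref{sec:gen} treats arbitrary domains, and Section~\ref{sec:concl} concludes.

\subsection{Notation}

We fix $\mu>0$ and $0<\epsilon\le G$, and set $\kappa\triangleq G/\epsilon$. The Euclidean and spectral norms are written $\|\cdot\|$, closed balls $\Bc_\mu(x)$, and $a_\pm\triangleq\max\{\pm a,0\}$. Matrices are paired by the trace inner product. The letters $C$ and $c$ denote positive absolute constants whose values may change. Parameters introduced within a section are local to it.

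\section{Preliminaries}\label{sec:prelim}

\subsection{Feasible inexact oracle}

\begin{definition}
A \emph{feasible inexact oracle} accepts $x\in\X$ and a sample $\xi$. It returns $\tilde F(x,\xi)=F(x,\xi)+\delta(x,\xi)$, where $\delta$ is any measurable function with $|\delta|\le\td$.
\end{definition}

This is the oracle of \cite{PK}, restricted to $\X$. The next assumption is used only where stated. It says that every feasible point is the apex of a feasible round cone of aperture about $\omega$.

\begin{assumption}[Cone condition]\label{B}
There is $\omega\in(0,1]$ such that, for every $x\in\X$, the set $\X\cap\Bc_\mu(x)$ contains a closed ball of radius $\omega\mu$.
\end{assumption}

\subsection{Randomized smoothing}

Let $\Bc_\nu(y)\subset\X$, and let $U$ and $W$ be uniform on the unit ball and the unit sphere, respectively. The estimator
\[
g(y,\nu)\triangleq\frac{n}{2\nu}\big(\tilde F(y+\nu W,\xi)-\tilde F(y-\nu W,\xi)\big)W
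\]
satisfies
\begin{equation}\label{eq:est}
\big\|\E g(y,\nu)-\E\nabla f(y+\nu U)\big\|\le\frac{\sqrt n\,\td}{\nu},\qquad
\E\|g(y,\nu)\|^2\le32\sqrt{2\pi}\,nG^2+\frac{2n^2\td^2}{\nu^2}.
\end{equation}
The first bound holds because the estimator is unbiased when $\td=0$, and $\E|\ip{w}{W}|\le n^{-1/2}$ for unit $w$. The second is \cite[Lemma 4.1]{PK}.

We also use the Maurey--Pisier inequality \cite{Pis}: for locally Lipschitz $\psi$ and independent standard Gaussian vectors $Z,Z'$,
\begin{equation}\label{eq:pisier}
\E(\psi(Z)-\psi(Z'))^4\le C\,\E\|\nabla\psi(Z)\|^4.
\end{equation}

\subsection{Regret bounds and fixed points}

Let $\rho$ be closed, proper and convex, let $v_1\in\arg\min\rho$, and let $v_{i+1}=\prox_{\alpha\rho}(v_i-\alpha g_i)$. By \cite{DSST}, for every $v\in\operatorname{dom}\rho$,
\begin{equation}\label{eq:comid}
\sum_{i=1}^N\big(\ip{g_i}{v_i-v}+\rho(v_i)-\rho(v)\big)\le\frac{\|v-v_1\|^2}{2\alpha}+\frac\alpha2\sum_{i=1}^N\|g_i\|^2.
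\end{equation}
Next, let $\mathcal S$ be the set of positive semidefinite matrices of order $n+1$ and unit trace. Let $B_i$ be symmetric with $\alpha\|B_i\|\le1$, and let $Y_i\in\mathcal S$ be proportional to $\exp(-\alpha\sum_{l<i}B_l)$. By \cite{AK}, for every $Y\in\mathcal S$,
\begin{equation}\label{eq:mmw}
\sum_{i=1}^N\ip{B_i}{Y_i-Y}\le\frac{\ln(n+1)}\alpha+\alpha\sum_{i=1}^N\ip{B_i^2}{Y_i}.
\end{equation}
Finally, we need Babichenko's extension of the lower bound of \cite{HPV} to randomized algorithms.

\begin{theorem}[\cite{Bab}]\label{thm:bab}
There are absolute constants $\Lambda_0,\epsilon_0,c_0>0$ with the following property for all large $k$. Consider a randomized algorithm that evaluates a map $\Gamma\colon[0,1]^k\to[0,1]^k$ at most $2^{c_0k}$ times and outputs a point $p$. For some $\Gamma$ that is $\Lambda_0$-Lipschitz in $\|\cdot\|_\infty$, we have $\|\Gamma(p)-p\|_\infty>\epsilon_0$ with probability at least $2/3$.
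\end{theorem}

\section{A termination criterion intrinsic to the domain}\label{sec:crit}

The criterion of \cite{PK} is stationarity of $f_\mu+r$, where $f_\mu(x)=\E f(x+\mu U)$. To see its dependence on infeasible values, let $r$ be the indicator of $[0,1]$ and $f(x)=\min_{y\in[-1,2]}xy$. Then $f_\mu'(0)=1/2$, so $0$ is exactly surrogate stationary for every $\mu$. Yet $0$ is the maximizer of $f(x)=-x$ on $\X$. We therefore admit only subgradients taken inside $\X$.

\begin{definition}
For $x\in\X$, let $\partial^\X_\mu f(x)$ be the closed convex hull of all Clarke subgradients of $f$ at points $y\in\operatorname{int}\X$ with $\|y-x\|<\mu$. Let $\sigma_x$ be its support function. Put $\rho_x(v)\triangleq r(x+v)-r(x)$ if $\|v\|\le\mu$, and $\rho_x(v)\triangleq+\infty$ otherwise. We call $x$ \emph{$(\mu,\epsilon)$-stationary} if
\[
\Gap_\mu(x)\triangleq-\frac1\mu\min_v\big\{\sigma_x(v)+\rho_x(v)\big\}\le\epsilon .
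\]
\end{definition}

This is the local gap used in \cite{BK,LTY}, with feasible subgradients only. For $r=0$ it gives ordinary $(\mu,\epsilon)$-Goldstein stationarity. In the example above, $\Gap_\mu(0)=1$ for $\mu\le1$.

By \cite[Theorem 2.5.1]{Cla}, $\sigma_x(v)$ is the essential supremum of $\ip{\nabla f(y)}{v}$ over the points $y$ in the definition. By the mean value theorem and continuity,
\begin{equation}\label{eq:mvt}
f(y')-f(y)\le\sigma_x(y'-y)\qquad\text{for all }y,y'\in\X\cap\Bc_\mu(x).
\end{equation}
Like a Moreau envelope criterion, a small gap places $x$ near a point with a small residual.

\begin{lemma}
We have $\Gap_\mu(x)\le\operatorname{dist}(0,\partial^\X_\mu f(x)+\partial r(x))$. Conversely, if $\Gap_\mu(x)\le\epsilon$, then some $x'\in\X\cap\Bc_{\mu/2}(x)$ satisfies $\operatorname{dist}(0,\partial^\X_{3\mu/2}f(x')+\partial r(x'))\le2\epsilon$.
\end{lemma}
\begin{proof}
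The first claim follows from the subgradient inequality for $r$. For the second, the minimax theorem gives $g\in\partial^\X_\mu f(x)$ with $\ip gv+\rho_x(v)\ge-\epsilon\mu$ for all $v$. The minimum of $\ip gv+\rho_x(v)+2\epsilon\|v\|$ is nonpositive, so a minimizer has $\|v\|\le\mu/2$. Its optimality condition proves the claim for $x'=x+v$.
\end{proof}

On general domains one cannot ask for $x'$ itself. For $\X=[0,\td/G]$, the zero oracle is valid for both $f(x)=Gx$ and $f(x)=-Gx$, and no point has residual below $G$ for both.

\section{A feasible zeroth-order method under the cone condition}\label{sec:cone}

The method contracts its calls by a factor $\eta$ towards an interior ball near an anchor $a$. Contraction preserves normal cones, but the calls stay close to the iterate for only about $1/\eta$ steps. The anchor must then be moved, which may increase the objective by order $G\eta\mu$. Balancing this against a gain of order $\epsilon\mu/\eta$ gives $\eta\approx\kappa^{-1/2}$. Accordingly, we set
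\begin{gather*}
J=\lceil8\sqrt\kappa\rceil,\qquad\eta=1/J,\qquad\nu=\eta\omega\mu,\\
K=\Big\lceil\frac{10\Delta}{\epsilon\mu J}\Big\rceil,\qquad N=\lceil144^2n\kappa^2\rceil,\qquad\alpha=\frac{\mu}{18G\sqrt{nN}}.
\end{gather*}

\renewcommand{\thealgorithm}{Z-Anchor}
\begin{algorithm}[ht]
\caption{Zeroth-order method with a moving anchor}\label{alg:anchor}
\begin{algorithmic}
\State Set $a=x_0$.
\For{$K$ rounds}
\State Choose $\Bc_{\omega\mu}(o)\subset\X\cap\Bc_\mu(a)$ and set $z_1=a$.
\For{$j=1,\dots,J$}
\State Let $\rho$ be $\rho_{z_j}$ restricted to $\Bc_{\mu/4}(0)$, and take $v_1\in\arg\min\rho$.
\For{$i=1,\dots,N$}
\State Draw $\tau_i$ uniformly from $[0,1]$ and set $y_i=(1-\eta)(z_j+\tau_iv_i)+\eta o$.
\State Draw $g_i=g(y_i,\nu)$ and set $v_{i+1}=\prox_{\alpha\rho}(v_i-\alpha g_i)$.
\EndFor
\State Set $z_{j+1}=z_j+v_I$, with $I$ uniform on $\{1,\dots,N\}$.
\EndFor
\State Replace $a$ by $(1-\eta)z_{J+1}+\eta a$.
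\EndFor
\State \Return one of the $KJ$ points $z_j$, $j\le J$, chosen uniformly.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cone}
Let Assumptions \ref{A} and \ref{B} hold, and let
\[
\td\le\frac{\omega\,\epsilon^{3/2}\mu}{144\sqrt{Gn}}.
\]
Then Algorithm~\ref{alg:anchor} makes $\mathcal O\big(n\kappa^2(\Delta/(\epsilon\mu)+\sqrt\kappa)\big)$ calls, all in $\X$, and its output satisfies $\E\,\Gap_\mu\le\epsilon$.
\end{theorem}
\begin{proof}
The number of calls is $2KJN$. By convexity,
\[
\Bc_\nu(y_i)=(1-\eta)(z_j+\tau_iv_i)+\eta\Bc_{\omega\mu}(o)\subset\X.
\]
Since $\|z_j-a\|\le J\mu/4$, this ball lies within $\mu/4+\eta(J\mu/4+\mu)<\mu$ of $z_j$. Hence
\[
\bar g_i\triangleq\E_U\nabla f(y_i+\nu U)\in\partial^\X_\mu f(z_j).
\]
As $J\le9\sqrt\kappa$, the bounds \eqref{eq:est} show that $g_i$ has conditional bias at most $\epsilon/16$ and second moment at most $81nG^2$.

Within a round, define
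\[
\Psi(z)\triangleq\E_Uf\big((1-\eta)z+\eta o+\nu U\big)+(1-\eta)r(z)+\eta r(a).
\]
Condition on the history up to $z_j$, and let $4v$ attain the minimum defining $\Gap_\mu(z_j)$. By convexity, $\ip{\bar g_i}v+\rho(v)\le-\mu\Gap_\mu(z_j)/4$. Integrate over $\tau_i$ and apply \eqref{eq:comid}, using $\|v_i-v\|\le\mu/2$:
\begin{align*}
\frac{\E\Psi(z_{j+1})-\Psi(z_j)}{1-\eta}&=\frac1N\sum_{i=1}^N\E\{\ip{\bar g_i}{v_i}+\rho(v_i)\}\\
&\le-\frac\mu4\Gap_\mu(z_j)+\frac\mu2\cdot\frac\epsilon{16}+\frac\mu2\cdot9G\sqrt{\frac nN}
\le-\frac\mu4\Big(\Gap_\mu(z_j)-\frac\epsilon4\Big).
\end{align*}
Let $a^+$ be the next anchor. Since $\|o+\omega\mu U-a\|\le\mu$ and $r$ is convex,
\[
\Psi(a)\le\phi(a)+G\eta\mu,\qquad\phi(a^+)\le\Psi(z_{J+1})+G\eta\mu.
\]
Summing over all rounds, and using $(1-\eta)/4\ge1/5$, we obtain
\[
\E\,\Gap_\mu\le\frac\epsilon4+\frac{5\Delta}{\mu KJ}+\frac{10G}{J^2}\le\epsilon.\qedhere
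\]
\end{proof}

\begin{remark}
The factor $\kappa^{-1/2}$ comes entirely from moving the anchor. If $\X$ has diameter $\mathcal O(\mu)$, one anchor and a constant $\eta$ suffice, and the same proof tolerates errors of order $\omega\epsilon\mu/\sqrt n$. If $\X=\R^n$, one can smooth over a ball of radius $\mu/2$ without contracting, and tolerate order $\epsilon\mu/\sqrt n$. We show next that the loss cannot be avoided in general.
\end{remark}

\section{A fixed-point barrier}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_1$ such that the following holds. Let $T\ge2$ and $k=\lceil C_1\ln(T\kappa)\rceil$, and suppose that $2k^{37}\le\kappa\le\sqrt n$. There are a compact convex set $\X\subset\R^n$, satisfying Assumption~\ref{B} with $\omega=k^{-7}$, and a point $x_0\in\X$ with the following property, where $r$ is the indicator of $\X$.

For every randomized method making at most $T$ calls, there are a deterministic $G$-Lipschitz objective with $\Delta\le k^{17}\epsilon\mu$ and a feasible inexact oracle with
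\[
\td\le k^{36}\,\frac{\epsilon^{3/2}\mu}{\sqrt{Gn}},
\]
for which the output is $(\mu,\epsilon)$-stationary with probability less than $1/2$.
\end{theorem}

For example, $T=n^{\ln n}$ gives $k=\mathcal O(\ln^2n)$. We have not optimized the powers of $k$.

\subsection{The construction}

Set
\[
R=\sqrt{\kappa/(2k^7)}\ge k^{15},\qquad\eta=k^{14}/R\le1,\qquad b=k^{-4}.
\]
After rescaling the variable and the objective, we may assume that $\mu=1$, $G=k^7$ and $\epsilon=1/(2R^2)$. Taking $C_1$ large makes both $k$ and $k/\ln R$ exceed any prescribed absolute constant. We use this without further comment.

\smallskip\noindent\textbf{The domain.}
A point consists of a \emph{base} $(t,h)\in\R^k\times\R$ and $m\le5k^2$ \emph{fibers}. The fibers are indexed by triples $(j,\varsigma,l)$ with $1\le j\le k$, $\varsigma=\pm1$ and $l\in\mathbb Z$, $|l|\le k+5$. Each has coordinates $s\in\R$, $q\in\R^k$ and a vector $u$. The remaining coordinates of $\R^n$ are divided among the vectors $u$, each receiving at least $n/(2m)$. Omitting the fiber index, write
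\[
p=t/R,\qquad D=h-\|t\|^2/R,\qquad w=q-sp .
\]
The set $\X$ is defined by $t\in[0,R]^k$, $D\ge0$, $h\le2kR$ and, for every fiber,
\begin{equation}\label{eq:X}
\|u\|\le s\le4,\qquad\|q\|_\infty\le5,\qquad2b\|w\|\le D/R+b^2s(8-s).
\end{equation}

\smallskip\noindent\textbf{The objective.}
Let $\Gamma$ be a map as in Theorem~\ref{thm:bab}, and let $V(p)=\Gamma(p)-p$. Then $\|V\|_\infty\le1$, and $V$ is Lipschitz in $\|\cdot\|_\infty$ with constant $\Lambda=\Lambda_0+1$. To the fiber $(j,\varsigma,l)$ we attach
\[
\theta=\varsigma kp_j+l,\qquad\nu=\varsigma V_j(p),\qquad\chi=(2-4\nu/\epsilon_0)_+,
\]
and three weights in $(0,1]$:
\[
\pi_3=R^{-3(\chi+\theta_-)}\exp(-\theta_+),\qquad\pi_2=\pi_3R^{-3(\theta-2)_+},\qquad\pi_1=\pi_3R^{-3\theta_+}.
\]
We also attach a hidden unit vector $e$ in the space of $u$. With $\varrho=\|u-\ip eue\|$, put
\[
\tilde s=s+k^3\ip{V(p)}w,\qquad\Upsilon=\min\{\varrho,\eta\}-\frac1R\ip eu(\eta-\varrho)_+ .
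\]
Finally, define
\begin{equation}\label{eq:f}
f=\frac{k^{11}}RD+\sum_{\text{fibers}}g,\qquad g=\pi_1\tilde s+2\pi_2s+\pi_3\Upsilon .
\end{equation}
Let $f_0$ be the same function with each $\Upsilon$ replaced by $\min\{\|u\|,\eta\}$. It does not depend on the hidden vectors. With $\zeta=k^2/\sqrt n$, call $x\in\X$ \emph{typical} if $|\ip eu|\le\zeta\|u\|$ in every fiber.

Each fiber acts as a ratchet with clock $\theta$. Suppose that $p$ moves along $V$ and advances the clock. While $\theta<0$ the weights grow, but the term $\ip Vw$ compensates for this, provided that the move also empties the fiber. The weights then switch off in the order $\pi_1,\pi_2,\pi_3$. When only $\pi_3$ remains, its decay gives strict descent wherever $\varrho$ is at least of order $\eta$. For smaller $\varrho$, descent is supplied by the direction $e$, whose effect at typical points is below the oracle error.

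\subsection{Technical results}

The last constraint in \eqref{eq:X} gives $\|w\|\le4bs+D/(2bR)$. Consequently,
\begin{equation}\label{eq:w}
\Lambda k^{7/2}\|w\|\le s/4+k^8D/R\qquad\text{on }\X.
\end{equation}
Directly from the definition, we also have, almost everywhere on $\X$,
\begin{equation}\label{eq:ups}
|\Upsilon-\min\{\varrho,\eta\}|\le4\eta/R,\qquad\|\nabla\Upsilon\|\le2,\qquad\ip{\nabla\Upsilon}e=-(\eta-\varrho)_+/R .
\end{equation}

\begin{lemma}\label{lem:adm}
The set $\X$ is compact and convex, and satisfies Assumption~\ref{B} with $\omega=k^{-7}$. The function $f$ is $k^7$-Lipschitz on $\X$, and $f(0)-\min_\X f\le k^{17}\epsilon$. At typical points, $|f-f_0|\le k^{36}\epsilon/\sqrt{n\kappa}$.
\end{lemma}
\begin{proof}
Only the last constraint in \eqref{eq:X} is not evidently convex. It can be written as
\[
\max_{\|a\|=1}\big\{\|p-bsa\|^2+2b\ip aq\big\}-8b^2s\le h/R,
\]
and the left-hand side is convex.

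Given $x\in\X$, form a point $o$ as follows. Project $t$ onto $[1,R-1]^k$, obtaining $t_o$. Project $h$ onto $[\|t_o\|^2/R+1,\,2kR-1]$. Set every fiber to $(2,2t_o/R,0)$. Then $\|o-x\|\le k^2/2$. On $\Bc_{k^{-5}}(o)$ we have $D\ge0$, $s\in[1,3]$ and $\|w\|\le b$, so this ball lies in $\X$. Contracting it towards $x$ by the factor $k^{-2}$ verifies Assumption~\ref{B}.

The gradient of $g$ in its fiber coordinates has norm at most $Ck^4$. Each $\ln\pi_a$, $a=1,2,3$, is $k^2$-Lipschitz in $p$ for $\|\cdot\|_\infty$, and $\|w\|_\infty\le9$. Hence the gradient of $g$ in $t$ has norm at most $Ck^6/R$. Since $\|\nabla D\|\le3\sqrt k$, we get $\|\nabla f\|\le Ck^6\le k^7$.

Next, $0\in\X$ and $f(0)=0$. By \eqref{eq:w}, $\tilde s\ge-k^8D/R$. Together with \eqref{eq:ups}, this gives $f\ge-4m\eta/R\ge-k^{17}\epsilon$.

At a typical point, $(1-\zeta^2)\|u\|\le\varrho\le\|u\|$. If $\varrho\ge\eta$, the fiber contributes nothing to $f-f_0$. Otherwise $\|u\|\le2\eta$, and it contributes at most $2\eta\zeta^2+2\zeta\eta^2/R$ in absolute value. Since $\sqrt n\ge\kappa\ge R^2$, we have $\zeta\le\eta/R$. Therefore
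\[
|f-f_0|\le\frac{4m\zeta\eta^2}R\le\frac{20k^{32}}{R^3\sqrt n}\le\frac{k^{36}\epsilon}{\sqrt{n\kappa}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:key}
If $x\in\X$ is typical and its base satisfies $\|V(p)\|_\infty>\epsilon_0$, then $\Gap_1(x)\ge2\epsilon$.
\end{lemma}
\begin{proof}
Quantities evaluated at $x$ carry the subscript $x$. Let $v=V(p_x)$. There is a fiber with $\nu_x>\epsilon_0$ and $\theta_x\in[4,5]$. Fix one and call it \emph{selected}.

Define a target $x^\sharp$ by $t^\sharp=t_x+v$ and $D^\sharp=0$, and in each fiber by $q^\sharp=s^\sharp p^\sharp$ and
\[
(s^\sharp,u^\sharp)=\begin{cases}(0,0),&\text{if }\theta_x\le3/2,\\(4,u_x+e),&\text{if the fiber is selected and }\|u_x\|\le3,\\(s_x,u_x),&\text{otherwise.}\end{cases}
\]
Since $p^\sharp$ is a convex combination of $p_x$ and $\Gamma(p_x)$, we have $x^\sharp\in\X$. The direction $d=x^\sharp-x$ satisfies $\|d\|\le D_x+Ck^2$.

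Take $y\in\operatorname{int}\X$ with $\|y-x\|<1$, outside the null set where one of the functions above is not differentiable. From now on, unmarked quantities are evaluated at $y$, and a dot denotes the derivative along $d$. We have
\[
\dot p=v/R,\qquad\|p-p_x\|\le1/R,\qquad\|\dot V\|_\infty\le\Lambda/R,\qquad\ip Vv\ge\epsilon_0^2/2,\qquad D\le D_x+3\sqrt k.
\]

\smallskip\noindent\textbf{Step 1: the weights.}
We have $R\dot\theta=k\nu_x$ and $R|\dot\chi|\le4\Lambda/\epsilon_0$. Thus $R|\dot\pi_a|\le k^2\pi_a$ for $a=1,2,3$. If $\theta>0$ and $\nu>\epsilon_0/4$, then $\nu_x\ge\epsilon_0/8$, and
\begin{equation}\label{eq:decay}
R\dot\pi_a/\pi_a\le-k\epsilon_0/8+12\Lambda\epsilon_0^{-1}\ln R\le-1 .
\end{equation}

\smallskip\noindent\textbf{Step 2: motion of the base.}
Split $\dot g=\dot g_{\rm b}+\dot g_{\rm f}$ into the contributions of the base and of the fiber coordinates. Then
\[
R\dot g_{\rm b}=\Big[R\dot\pi_1\tilde s+\pi_1k^3\big(\ip{R\dot V}w-s\ip Vv\big)\Big]+\Big[2R\dot\pi_2s+R\dot\pi_3\Upsilon\Big].
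\]
By \eqref{eq:w}, $|\tilde s|\le2s+k^8D/R$, and the first bracket is at most
\[
\pi_1s\big(2k^2+\tfrac14-\tfrac12k^3\epsilon_0^2\big)+2k^{10}D/R\le-3k^2\pi_1s+2k^{10}D/R.
\]
In the second bracket, replace $\Upsilon$ by $\min\{\varrho,\eta\}\in[0,s]$, at a cost of at most $4k^2/R$. The resulting expression is bounded in three cases.
\begin{itemize}
\item If $\theta<0$, the three weights coincide, and it is at most $3k^2\pi_1s$.
\item If $\nu\le\epsilon_0/4$, all weights are at most $R^{-3}$, and it is at most $12k^2R^{-3}$.
\item Otherwise, by \eqref{eq:decay}, it is at most $-\pi_3\min\{\varrho,\eta\}\le0$.
\end{itemize}
The selected fiber has $\theta\in[3,6]$ and $\nu\ge\epsilon_0/2$, so it falls in the third case. Writing $\mathbf 1_{\rm sel}$ for its indicator, we conclude that
\begin{equation}\label{eq:base}
\dot g_{\rm b}\le Ck^{10}(1+D)/R^2-\mathbf 1_{\rm sel}\,\pi_3\min\{\varrho,\eta\}/R .
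\end{equation}

\smallskip\noindent\textbf{Step 3: motion of the fiber.}
Let $(d_s,d_q,d_u)$ be the components of $d$ in the fiber. Then
\[
\dot g_{\rm f}=\pi_1\big(d_s+k^3\ip V{d_q-d_sp}\big)+2\pi_2d_s+\pi_3\ip{\nabla\Upsilon}{d_u}.
\]
Suppose first that $\theta_x\le3/2$. Then $d_s=-s_x$ and $d_q-d_sp=-w_x+s_x(p-p_x)$. By \eqref{eq:w} at $x$, the first term is at most
\[
\pi_1\big(-s_x+s_x/4+k^8D_x/R+k^{7/2}s_x/R\big)\le k^8D_x/R.
\]
Moreover $\theta\le2$, so $\pi_2=\pi_3$. By \eqref{eq:ups}, the other two terms sum to at most $2\pi_3(\|u_x\|-s_x)\le0$.

Suppose next that $\theta_x>3/2$. Then $\theta\ge1$ and $\pi_1\le R^{-3}$, so the first term is at most $Ck^4R^{-3}$. The other two terms vanish unless the fiber is selected. In the selected fiber $\pi_2\le R^{-3}$, so the second term is at most $8R^{-3}$. The third term equals $-\pi_3(\eta-\varrho)_+/R$. Indeed, if $\|u_x\|\le3$, this follows from \eqref{eq:ups}. If $\|u_x\|>3$, typicality gives $\varrho_x>2$, so $\varrho>\eta$ and both sides vanish. In all cases,
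\begin{equation}\label{eq:fiber}
\dot g_{\rm f}\le k^8D_x/R+R^{-2}-\mathbf 1_{\rm sel}\,\pi_3(\eta-\varrho)_+/R .
\end{equation}

\smallskip\noindent\textbf{Step 4: summation.}
We have
\[
\dot D=-D_x+\big(2\ip{t_x-t}v+\|v\|^2\big)/R\le-D_x+3k/R.
\]
In the selected fiber, $\pi_3\ge\exp(-6)$ and $\min\{\varrho,\eta\}+(\eta-\varrho)_+=\eta$. Inserting \eqref{eq:base} and \eqref{eq:fiber} into \eqref{eq:f} yields
\[
\dot f\le-\frac{\exp(-6)k^{14}}{R^2}+\frac{k^{13}(1+D_x)}{R^2}-\frac{k^{11}D_x}{2R}\le-\frac{k^{13}+D_x}{R^2}.
\]
The vector $d'=d/(k^{13}+D_x)$ has norm at most one, and $x+d'\in\X$. The bound above holds for almost every $y$, so $\sigma_x(d')\le-R^{-2}=-2\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $x_0=0$. Let the oracle return $f_0$ at typical points and $f$ elsewhere. By Lemma~\ref{lem:adm}, the instance has the stated parameters.

Run the method against $f_0$. Each value of $f_0$ requires one evaluation of $\Gamma$, and $T\le2^{c_0k}$. By Theorem~\ref{thm:bab}, we can fix $\Gamma$ so that the output satisfies $\|V(p)\|_\infty>\epsilon_0$ with probability at least $2/3$.

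Now draw the hidden vectors uniformly, independently of this run. A uniform unit vector $e$ in dimension $N$ satisfies $\mathbb P(|\ip eu|>\zeta\|u\|)\le2\exp(-N\zeta^2/2)$. Hence all calls and the output are typical, except with probability at most
\[
2m(T+1)\exp(-k^2/20)\le1/10.
\]
When they are typical, the run against the true oracle is identical. By Lemma~\ref{lem:key}, the method then fails with probability at least $2/3-1/10>1/2$. The same holds for some fixed choice of the hidden vectors. \qed

\begin{remark}
Permitting calls outside $\X$ does not help with the criterion $\Gap_\mu$, because the objective and the oracle may both be composed with the projection onto $\X$.
\end{remark}

\section{A feasible zeroth-order method on arbitrary domains}\label{sec:gen}

Without Assumption~\ref{B}, there may be no useful ball over which to smooth. We instead let an online learner move both the mean and the covariance of a Gaussian, and we reward the growth of its entropy. With $C_2$ a large absolute constant, set
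\begin{gather*}
J=\lceil C_2\ln(2n\kappa)\rceil,\qquad\gamma=\frac1{2\sqrt J},\qquad M=\frac{3000nJ}\gamma,\qquad\lambda=\frac{3^{-J}\mu}G,\qquad q=9^{-J},\\
N=\Big\lceil\frac{C_2n\kappa^2\ln(n+1)}q\Big\rceil,\qquad h_j=2^{j-J-2},\qquad s_j=\frac{h_j}M,\qquad\alpha_j=\frac{\sqrt{q\ln(n+1)/(nN)}}{G\mu h_j+M\td}.
\end{gather*}
Fix $x\in\X$ and write $\rho=\rho_x$. For $t\in[1/2,1]$, define
\[
Q_t(y)\triangleq\min_v\Big\{t\rho(v)+\frac{\|y-tv\|^2}{2\lambda t}\Big\},\qquad z_t(y)\triangleq t\,\prox_{\lambda\rho}(y/t).
\]
The map $z_t$ is nonexpansive, $x+z_t(y)\in\X\cap\Bc_\mu(x)$, and $\nabla Q_t(y)=(y-z_t(y))/(\lambda t)$.

A \emph{state} is a triple $(t,m,\Sigma)$, consisting of a time, a mean and a covariance. Let $A\succ0$ satisfy $A^2\preceq\Sigma$. Draw independently $W_0\sim\mathcal N(m,\Sigma-A^2)$, standard Gaussian vectors $Z,Z'$, a sample $\xi$, and a Bernoulli variable $\iota$ of mean $q$. Set $W=W_0+AZ$ and $W'=W_0+AZ'$, and define
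\begin{gather}
\hat D=Q_t(W)-Q_t(W')+\frac\iota q\Big(\tilde F(x+z_t(W),\xi)-\tilde F(x+z_t(W'),\xi)\Big),\notag\\
\hat L=M\hat D\,\mathsf Z-2\epsilon\mu\begin{pmatrix}0&0\\0&A\Sigma^{-1}A\end{pmatrix},\qquad\mathsf Z=\begin{pmatrix}0&Z^\top\\Z&\gamma ZZ^\top\end{pmatrix}.\label{eq:Lhat}
\end{gather}
The oracle is called only when $\iota=1$. In phase $j$, a matrix $Y\in\mathcal S$ prescribes a velocity for the state:
\[
Y=\begin{pmatrix}*&b^\top\\b&S\end{pmatrix}\quad\longmapsto\quad\mathsf v(Y)\triangleq\big(h_j,\ 2MAb,\ 2\gamma M\,ASA\big).
\]

\renewcommand{\thealgorithm}{Z-Cov}
\begin{algorithm}[ht]
\caption{One covariance-adaptive step from $x$}\label{alg:cov}
\begin{algorithmic}
\State Set $(t,m,\Sigma)=(1/2,\,0,\,(s_1\mu)^2I)$.
\For{$j=1,\dots,J$}
\State Fix $A=(\Sigma^{-1}+(s_j\mu)^{-2}I)^{-1/2}$ for this phase.
\For{$i=1,\dots,N$}
\State Let $Y_i\in\mathcal S$ be proportional to $\exp(-\alpha_j\sum_{l<i}B_l)$.
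\State Draw $\tau$ uniformly from $[0,1]$, and draw $\hat L_i$ at the state $(t,m,\Sigma)+\tau\mathsf v(Y_i)/N$.
\State Obtain $B_i$ by clipping the eigenvalues of $\hat L_i$ to $[-1/\alpha_j,1/\alpha_j]$.
\State Add $\mathsf v(Y_i)/N$ to $(t,m,\Sigma)$.
\EndFor
\EndFor
\State \Return $x^+=x+z_t(W)$, where $W\sim\mathcal N(m,\Sigma)$.
\end{algorithmic}
\end{algorithm}

\subsection{Technical results}

The covariance only increases, $\|A\|\le s_j\mu$, $\|b\|\le1/2$ and $\sum_jh_j<1/2$. Hence every state visited satisfies
\begin{equation}\label{eq:apriori}
t\le1,\qquad\|m\|\le\mu,\qquad\operatorname{tr}\Sigma\le\mu^2,\qquad\Sigma\preceq(s_1\mu)^2(1+4^JM)I .
\end{equation}
Let $v^*$ attain the minimum defining $\Gap\triangleq\Gap_\mu(x)$. For the analysis only, put
\[
\bar f(y)\triangleq\inf_{z\in\operatorname{dom}\rho}\{f(x+z)-f(x)+\sigma_x(y-z)\},\qquad\Theta_t\triangleq\bar f+Q_t.
\]
By \eqref{eq:mvt} and the subadditivity of $\sigma_x$, the function $\bar f$ agrees with $f(x+\cdot)-f(x)$ on $\operatorname{dom}\rho$. It also satisfies $\bar f(y+v)\le\bar f(y)+\sigma_x(v)$ for all $y,v$. In particular, it is finite and $G$-Lipschitz.

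\begin{lemma}\label{lem:hj}
For almost every $y$ and all $\beta\in[0,1]$,
\begin{equation}\label{eq:hj}
\partial_t\Theta_t(y)+\beta\ip{\nabla\Theta_t(y)}{v^*}\le-\beta\mu\Gap-\tfrac\lambda2\|\nabla Q_t(y)\|^2 .
\end{equation}
Moreover, for all $y$,
\begin{equation}\label{eq:ends}
\Theta_{1/2}(y)\le G\|y\|+\|y\|^2/\lambda,\qquad\phi(x+z_t(y))-\phi(x)\le\Theta_t(y)+\lambda G^2/2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $w=z_t(y)/t$ and $p=\nabla Q_t(y)\in\partial\rho(w)$. Differentiation gives $\partial_tQ_t=\rho(w)-\ip pw-\frac\lambda2\|p\|^2$. Hence
\[
\partial_tQ_t+\ip p{\beta v^*}\le\rho(\beta v^*)-\tfrac\lambda2\|p\|^2\le\beta\rho(v^*)-\tfrac\lambda2\|p\|^2.
\]
Adding $\beta\ip{\nabla\bar f}{v^*}\le\beta\sigma_x(v^*)$ proves \eqref{eq:hj}.

For the first part of \eqref{eq:ends}, take $v=0$ in the definition of $Q_{1/2}$. For the second, let $z=z_t(y)$. Add $\bar f(z)\le\bar f(y)+G\|y-z\|$ to
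\[
\rho(z)\le t\rho(w)=Q_t(y)-\|y-z\|^2/(2\lambda t),
\]
and maximize over $\|y-z\|$.
\end{proof}

Our potential is
\[
\Psi(t,m,\Sigma)\triangleq\E\Theta_t(W)-\frac{\epsilon\mu}{\gamma M}\ln\det\Sigma,\qquad W\sim\mathcal N(m,\Sigma).
\]
Let $L$ be the expectation of \eqref{eq:Lhat} with $\hat D$ replaced by $D^\Theta=\Theta_t(W)-\Theta_t(W')$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E\{D^\Theta Z\}=A\,\E\nabla\Theta_t(W),\qquad\E\{D^\Theta ZZ^\top\}=A\,\E\{\nabla\Theta_t(W)Z^\top\}=A\big(\nabla_m^2\E\Theta_t(W)\big)A.
\end{equation}
By the heat equation, the derivative of $\Psi$ along $\mathsf v(Y)$ is therefore
\[
\ell(Y)\triangleq h_j\E\,\partial_t\Theta_t(W)+\ip LY.
\]
At a given state, write $P^2=\E\|\nabla Q_t(W)\|^2$.

\begin{lemma}\label{lem:mom}
At every state of phase $j$,
\[
\|\E\hat L-L\|\le CM(\td+G\lambda P),\qquad\|\E\hat L^2\|\le Cnq^{-1}(G\mu h_j+M\td)^2 .
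\]
\end{lemma}
\begin{proof}
For a unit vector $w=(w_0,w')$,
\[
\|\mathsf Zw\|^2=\ip Z{w'}^2+\|Z\|^2(w_0+\gamma\ip Z{w'})^2.
\]
Hence $\E\|\mathsf Zw\|^4\le Cn^2$. We also have $\E(w^\top\mathsf Zw)^2\le C$.

The function $\E_\xi\tilde F(x+z_t(y),\xi)-f(x)$ differs from $\bar f(y)$ by at most $\td+G\lambda\|\nabla Q_t(y)\|$. The first claim follows by the Cauchy--Schwarz inequality.

For the second, condition on $\xi$. By \eqref{eq:pisier}, the oracle difference in $\hat D$ has $L^4$ norm at most $CL(\xi)s_j\mu+2\td$. Next, $\|\nabla Q_t(y)\|\le(2\|y\|+\mu)/\lambda$. By \eqref{eq:pisier} and \eqref{eq:apriori}, the difference $Q_t(W)-Q_t(W')$ has $L^4$ norm at most $Cs_j\mu^2/\lambda=CGs_j\mu/\sqrt q$. Applying the Cauchy--Schwarz inequality, and then averaging over $\xi$ and $\iota$, gives
\[
\E\|M\hat D\,\mathsf Zw\|^2\le Cnq^{-1}(G\mu h_j+M\td)^2.
\]
The remaining term of $\hat L$ has norm at most $2\epsilon\mu\le4G\mu h_j/\sqrt q$.
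\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:gen}
Let Assumption~\ref{A} hold, and let
\[
\td\le\frac{c\,\epsilon\mu}{n\ln^{5/2}(2n\kappa)}.
\]
Starting from $x_0$, apply Algorithm~\ref{alg:cov} $K=\lceil160\Delta/(\epsilon\mu)\rceil$ times in succession, and return one of the $K$ starting points, chosen uniformly. The output is $(\mu,\epsilon)$-stationary with probability at least $9/10$. All calls lie in $\X$, and their expected number is
\[
\mathcal O\big(n\kappa^2(1+\Delta/(\epsilon\mu))\ln^2(2n\kappa)\big).
\]
\end{theorem}
\begin{proof}
The expected number of calls is $2KJNq$. We analyze one application of the algorithm.

Let $\mathcal V_j$ be the event that $s_j^2\ip{v^*}{\Sigma^{-1}v^*}\le1$ at the start of phase $j$. On $\mathcal V_j$ put $a=\frac12s_jA^{-1}v^*$, so that $\|a\|^2\le1/2$. Off $\mathcal V_j$ put $a=0$. In both cases,
\[
Y^*=\begin{pmatrix}1-\|a\|^2&a^\top/2\\a/2&aa^\top\end{pmatrix}\in\mathcal S
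\]
is determined at the start of the phase.

\smallskip\noindent\textbf{The comparator.}
Off $\mathcal V_j$, inequality \eqref{eq:hj} with $\beta=0$ gives $\ell(Y^*)\le-h_j\lambda P^2/2$. On $\mathcal V_j$, the identities \eqref{eq:stein} give, with $\beta=(1+\gamma\ip aZ)/2$,
\[
\ell(Y^*)=h_j\E\big\{\partial_t\Theta_t(W)+\beta\ip{\nabla\Theta_t(W)}{v^*}\big\}-\tfrac12\epsilon\mu s_j^2\ip{v^*}{\Sigma^{-1}v^*}.
\]
Let $\bar\beta$ be the projection of $\beta$ onto $[0,1]$. Then $\E\bar\beta=1/2$ and $\E(\beta-\bar\beta)^2\le\exp(-2J)$. We apply \eqref{eq:hj} with $\bar\beta$, at a cost of at most
\[
h_j\mu(G+P)\exp(-J)\le h_j\lambda P^2/4+(3/4)^JG\mu.
\]
If $j<J$ and $\mathcal V_{j+1}$ fails, then $s_j^2\ip{v^*}{\Sigma^{-1}v^*}>1/4$ throughout phase $j$, because $\Sigma$ increases and $s_{j+1}=2s_j$. Thus, at every state of the phase,
\begin{equation}\label{eq:comp}
\ell(Y^*)\le-\Pi_j-h_j\lambda P^2/4+(3/4)^JG\mu,\qquad
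\Pi_j\triangleq\mathbf 1_{\mathcal V_j}\Big(\frac{h_j\mu\Gap}2+\frac{\epsilon\mu}8\mathbf 1_{\{j<J,\ \mathcal V_{j+1}\text{ fails}\}}\Big).
\end{equation}
The event $\mathcal V_1$ always holds. So either $\mathcal V_J$ holds, or some $\mathcal V_j$ holds while $\mathcal V_{j+1}$ fails. Since $h_J=1/4$, on every sample path
\begin{equation}\label{eq:gain}
\sum_{j=1}^J\Pi_j\ge\frac\mu8\min\{\Gap,\epsilon\}.
\end{equation}

\smallskip\noindent\textbf{The learner.}
Clipping satisfies $\pm(\hat L_i-B_i)\preceq\alpha_j\hat L_i^2$ and $B_i^2\preceq\hat L_i^2$. By \eqref{eq:mmw} and Lemma~\ref{lem:mom},
\[
\frac1N\sum_{i=1}^N\E\ip{\hat L_i}{Y_i-Y^*}\le C\sqrt{\frac{n\ln(n+1)}{qN}}\,(G\mu h_j+M\td)\le\frac{C\epsilon\mu h_j}{\sqrt{C_2}}+CM\td .
\]
Integrating over $\tau$, the expected change of $\Psi$ in phase $j$ is $N^{-1}\sum_i\E\,\ell_i(Y_i)$, where $\ell_i$ is $\ell$ at the $i$-th sampled state. Replacing $Y_i$ by $Y^*$ costs the preceding bound plus twice the bias in Lemma~\ref{lem:mom}. The part of that bias involving $P$ satisfies
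\[
CMG\lambda P\le h_j\lambda P^2/4+C'M^2(2/3)^JG\mu,
\]
and its first term is absorbed by \eqref{eq:comp}. Summing over the phases and using \eqref{eq:gain}, the expected total change of $\Psi$ is at most
\[
-\frac\mu8\min\{\Gap,\epsilon\}+\frac{C\epsilon\mu}{\sqrt{C_2}}+CJM\td+CJM^2(3/4)^JG\mu .
\]

\smallskip\noindent\textbf{Return to the objective.}
By \eqref{eq:apriori}, $\ln\det\Sigma$ grows by at most $3nJ$. The entropy term of $\Psi$ therefore changes by at most $\epsilon\mu/1000$. Initially $\E\|W\|^2\le4^{-J}\mu^2$, so the two inequalities in \eqref{eq:ends} contribute at most $C(3/4)^JG\mu$. Choosing first $C_2$ large and then $c$ small, we obtain
\[
\E\phi(x^+)-\phi(x)\le-\frac\mu8\min\{\Gap_\mu(x),\epsilon\}+\frac{\epsilon\mu}{160}.
\]
Summing over the $K$ applications shows that the output satisfies $\E\min\{\Gap_\mu,\epsilon\}\le\epsilon/10$. Markov's inequality completes the proof.
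\end{proof}

\begin{remark}
Apart from oracle calls, the method uses a number of eigendecompositions and evaluations of $\prox_{\lambda\rho}$ that is polynomial in $n$, $\kappa$ and $\Delta/(\epsilon\mu)$. Each such evaluation reduces to a scalar search over proximal steps for $r$. The polynomial has a large degree, and we do not claim that this method is practical.
\end{remark}

\subsection{Sharpness}

A short hiding argument, in the manner of \cite{SV,LR}, shows that the error level in Theorem~\ref{thm:gen} can be improved only by logarithmic factors.

\begin{proposition}\label{prop:simplex}
Let $\kappa\ge12$, and let $k\ge1$ be an integer with $n\ge192k$. There is a simplex on which, for $\td=3072k\epsilon\mu/n$ and $\Delta=\mathcal O(\epsilon\mu)$, every method making at most $T$ calls succeeds with probability at most $(T+1)4^{-k}$ on some instance.
\end{proposition}
\begin{proof}
Let $R=16\mu$, $\X=\{x\ge0:\sum_jx_j\le\sqrt kR\}$ and $x_0=0$. Draw a uniform set $S$ of $2k$ indices. Let $H(x)$ be $k^{-1/2}$ times the sum of the $k$ smallest $x_j$ with $j\in S$. The function
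\[
f=12\epsilon\max\{-H,\|\cdot\|-R\}
\]
is convex and $12\epsilon$-Lipschitz.

Call $x$ typical if $H(x)\le16kR/n$. At most $n/16$ coordinates of $x$ exceed $16\sqrt kR/n$. Hence a fixed $x$ is atypical with probability at most $\binom{2k}k16^{-k}\le4^{-k}$. At typical points the oracle may return $12\epsilon(\|x\|-R)_+$, which does not depend on $S$. As in the proof of Theorem~\ref{thm:lower}, it remains to show that typical points are not stationary.

The point $x^*=R\mathbf 1_S/(3\sqrt k)\in\X$ has $\|x^*\|\le R/2$ and $f(x^*)=-4\epsilon R$. A typical $x$ has $H(x)\le R/12$, so convexity gives
\[
\sigma_x(x^*-x)\le f(x^*)-f(x)+24\epsilon\mu\le-12\epsilon\max\Big\{\frac R8,\|x\|-\frac{19R}{24}\Big\}<-\epsilon\Big(\|x\|+\frac R2\Big).
\]
The direction $\mu(x^*-x)/(\|x\|+R/2)$ now shows that $\Gap_\mu(x)>\epsilon$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined, up to logarithmic factors, how much error a feasible value oracle may have in two settings. On arbitrary convex domains the threshold is $\epsilon\mu/n$. Under a cone condition with inverse-polylogarithmic aperture it is $\epsilon^{3/2}\mu/\sqrt{Gn}$, provided that $\operatorname{polylog}(n)\le G/\epsilon\le\sqrt n$. Above the latter level, the problem contains Brouwer's fixed-point problem. Below either threshold, the number of calls is essentially the one known for exact, unrestricted oracles.

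The cone case remains open for $G/\epsilon>\sqrt n$. There our methods tolerate errors of order $\epsilon\mu\max\{n^{-1},(n\kappa)^{-1/2}\}$. Theorem~\ref{thm:lower}, applied with the Lipschitz constant $\epsilon\sqrt n$, excludes errors above $\epsilon\mu n^{-3/4}$, again up to logarithms.

\end{document}
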